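# Proving the Convergence of DeComFL via a Single Displacement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

DeComFL (Li et al., 2025) is a federated zeroth-order method in which clients and the server exchange only scalars and random seeds. Its published analysis passes through a smoothed objective, several moment and drift lemmas, and a nested decomposition of the server update. This paper gives a short, self-contained proof of its main convergence theorem. We freeze each local gradient at the server model and bound the displacement of an average of $n$ clients. The case $n=1$ controls client drift, and the case of a full cohort gives descent. The proof covers the whole published range of step sizes. It gives the published inequality, with smaller error terms, whenever the number of perturbations $P$ is at most $d+4$, where $d$ is the model dimension. A restriction of this kind is necessary: the published inequality is false for $P\ge 32(d+4)$. Our bound holds for every $P$. We also give a short proof of the low effective rank theorem.

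## 1 Introduction

In federated learning (FL), each round normally moves a $d$-dimensional model between the server and every participating client. DeComFL avoids this cost by making all clients take finite differences along the same random directions. Li et al. (2025) support the method with a non-convex convergence bound for $K$ local steps, $m$ sampled clients and $P$ perturbations (their Theorem 1). For $K=1$, they also replace $d$ by an effective rank $\kappa$ (their Theorem 2).

Their proof of Theorem 1 imports the theory of Gaussian smoothing, establishes three further lemmas, and then estimates five nested terms $A_1,\dots,A_5$. Two steps rely on independence that the algorithm lacks. The estimate of $A_2$ treats the errors of different clients as independent, although the clients share their directions. Their Lemma 3 treats the $P$ finite differences of one step as independent, although these share a data sample.

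In this paper, we compare a round with a projected minibatch step taken at the server model. A single number measures the difference between the two, and a single inequality bounds both this number and the server update.

The contributions are the following.

- We prove the main theorem from two short lemmas, using only Taylor's inequality, elementary second-moment calculations and Gaussian moments. Neither independence claim is needed.
- We recover the published inequality for $P\le d+4$. This includes every setting in which a client uploads fewer scalars than the model has parameters. The smoothing error improves from order $\mu^2d^3$ to $\mu^2d^2$.
- We give a bound valid for all $P$, and show by example that the published one needs this correction.
- We prove the low effective rank theorem for all $P$, with a smaller right-hand side.

## 2 Related Work

**Analyses of Federated Averaging.** The usual argument pairs a descent inequality with a separate lemma on client drift (Karimireddy et al., 2020; Yang et al., 2021). Wang et al. (2026) give a recent version under weaker assumptions, with separate estimates for sampling, drift and dissimilarity. We borrow two devices from this literature: measuring drift from the server model, and giving unsampled clients virtual trajectories. Minibatch SGD is a standard point of comparison for local methods (Woodworth et al., 2020), and our last step is the usual descent argument for biased SGD (Ajalloeian & Stich, 2020).

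**Zeroth-Order Optimization.** Splitting a finite difference into a directional derivative and a Taylor remainder is classical. Our Lemma 1 is a variant of the moment calculation of Nesterov & Spokoiny (2017), and sharper bias bounds are known (Berahas et al., 2022). The directional derivative part is the random projection used by Yue et al. (2023). Li et al. (2025) use the same split in the proof of their Theorem 2. The effective rank assumption and the fourth-moment calculation that exploits it are due to Malladi et al. (2023).

**Federated Zeroth-Order Methods.** The closest earlier analysis is that of FedZO (Fang et al., 2022), whose clients draw independent directions. Its rate likewise stops improving once the number of finite differences per step exceeds $d$. HiSo (Li et al., 2026) extends DeComFL by preconditioning and obtains dimension-free rates for several local steps under further Hessian assumptions. We know of no other proof of the explicit bound treated here. Our contribution is the reduction of the whole analysis to Lemma 2.

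## 3 DeComFL as a Perturbed Minibatch Method

### 3.1 Preliminary of DeComFL

The objective is $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$, where $f_i(x)=\mathbb E f_i(x;\xi_i)$. Let $D=f(x_0)-\inf f<\infty$.

Round $r$ draws a uniform set $C_r$ of $m$ clients, data samples $\xi_{i,r}^k$, and directions $z_{r,p}^k$ common to all clients. These draws are independent of each other and of the past. Algorithms 3 and 4 of Li et al. (2025) generate the iterates

$$
x_{i,r}^1=x_r,\qquad x_{i,r}^{k+1}=x_{i,r}^k-\eta G_{i,r}^k\quad(1\le k\le K),\qquad x_{r+1}=\frac1m\sum_{i\in C_r}x_{i,r}^{K+1},\tag{1}
$$

where

$$
G_{i,r}^k=\frac1P\sum_{p=1}^P\frac{f_i(x_{i,r}^k+\mu z_{r,p}^k;\xi_{i,r}^k)-f_i(x_{i,r}^k;\xi_{i,r}^k)}{\mu}\,z_{r,p}^k.\tag{2}
$$

### 3.2 Eliminating the Smoothed Objective

Fix a round, drop the index $r$, and write $x=x_r$. We define the error $w_i^k$ by

$$
G_i^k=S^kv_i^k+w_i^k,\qquad S^k=\frac1P\sum_{p=1}^P z_p^k(z_p^k)^\top,\qquad v_i^k=\nabla f_i(x;\xi_i^k).\tag{3}
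$$

The gradient $v_i^k$ uses the client's actual sample but is evaluated at the server model, so it does not depend on the directions. The matrix $S^k$ is shared, so it commutes with averaging over clients. Local drift and finite-difference error both go into $w_i^k$, and we bound them together.

### 3.3 Eliminating the Separate Drift Lemma

Client drift is the displacement of one random client from $x$. The server update is the displacement of the average of $m$ random clients. One estimate for an average of $n$ clients therefore serves both purposes.

## 4 Convergence Analysis

We state the results here and prove them in Appendix B.

**Assumption 1 (Unbiased Stochastic Gradient with Bounded Variance).** For all $i$ and $r$, given $x_r$, the vector $\nabla f_i(x_r;\xi_i)$ has mean $\nabla f_i(x_r)$, and $\mathbb E\|\nabla f_i(x_r;\xi_i)-\nabla f_i(x_r)\|^2\le\sigma^2$.

**Assumption 2 (Bounded Gradient Dissimilarity).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$.

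**Assumption 3 ($L$-Lipschitz Continuous Gradient).** The losses $f_i(\cdot;\xi)$, and hence $f$, have $L$-Lipschitz gradients.

Li et al. state Assumption 3 for $f$ but apply it to the sample losses in their Lemma 3. We state it in the form in which it is used, as Fang et al. (2022) do. Example 2 shows that smoothness of $f$ alone is insufficient.

**Theorem 1 (Standard Convergence Bound).** *Let Assumptions 1–3 hold, let the directions be standard Gaussian, and put $\omega=(d+4)/P$. Suppose that*

$$
\eta\le\min\left\{\frac{mP}{24L(d+4)},\ \frac{2P}{mKL(d+P+4)},\ \frac1{mK^2L},\ \frac{mP(d+3)^3}{2L[3mPK(d+3)^3+(d+6)^3]}\right\}.\tag{4}
$$

*Then, for every $P\ge1$,*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|^2\le\frac{4D}{KR\eta}+\frac{8L\eta}{m}\Big[(K+\omega)\sigma_G^2+(1+\omega)\sigma^2\Big]+28\mu^2L^2d(d+2).\tag{5}
$$

*If $P\le d+4$, the right-hand side is at most the bound of Li et al. (2025, Theorem 1), namely*

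$$
\frac{4D}{KR\eta}+\left(\frac{72KL\eta}{m}+\frac{24(d+4)L\eta}{mP}\right)\sigma_G^2+\frac{16L(d+4)\eta}{mP}\sigma^2+2\mu^2L^2(d+3)^3.\tag{6}
$$

**Remark 1.** For $P>d+4$, inequality (5) gives (6) with the constant $16$ replaced by $8+8P/(d+4)$ and no other change. Example 1 shows that $16$ is wrong for every $P\ge32(d+4)$. We do not locate the exact threshold between these ranges. If the algorithm is modified to draw a fresh sample for each perturbation, then (6) holds for all $P$ (Remark 3).

**Corollary 1 (Standard Convergence Rate).** *Let $KP\le d$, $\eta=\sqrt{mP/(dKR)}$ and $\mu\le 1/((d+3)\sqrt{PKR})$. For sufficiently large $R$, the bound (5) is $\mathcal O\big(\sqrt{d/(mPKR)}\big)$.*

This follows by substitution, since $K+\omega\le6d/P$. Deriving the same rate from (6) also requires $KP=\mathcal O(d)$, because of its first $\sigma_G^2$ term.

The dimension can be removed from the rate when the Hessian has low effective rank.

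**Assumption 4 (Low $\kappa$-Effective Rank).** Let $\Gamma_r=\max_{i,\xi}\|\nabla f_i(x_r;\xi)\|$. There is a matrix $0\preceq H_r\preceq LI$, determined by $x_r$, such that $\operatorname{tr}(H_r)/\|H_r\|_2\le\kappa$ and $\nabla^2f(y)\preceq H_r$ whenever $\|y-x_r\|\le2\eta d\,\Gamma_r$.

As usual, effective rank refers to a positive semidefinite matrix, so $\kappa\ge1$. Li et al. leave this implicit, but their application of Jensen's inequality to the quadratic term requires it.

**Theorem 2 (Convergence with $\kappa$-Effective Rank).** *Let Assumptions 1–4 hold, let $K=1$, and let the directions be uniform on the sphere of radius $\sqrt d$. Put $\gamma=1+\frac{\kappa d+d-2}{P(d+2)}$. If $\eta\le1/(4L\gamma)$, then*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|^2\le\frac{2D}{R\eta}+\frac{2L\eta\gamma}{m}(\sigma_G^2+\sigma^2)+\frac14\mu^2L^2d^2(d+2).\tag{7}
$$

**Remark 2.** This implies Theorem 2 of Li et al. Their bound has the same middle term, and its other terms are $4D/(R\eta)$ and $\frac12\mu^2L^2(d+3)^3+4\mu^2L^4d^3\eta$. For $P\le\kappa$ we have $\gamma\le3\kappa/P$. The choices $\eta=\sqrt{mP/(\kappa R)}$ and $\mu^2\le(d+3)^{-3}\sqrt{\kappa/(mPR)}$ then give their rate $\mathcal O\big(\sqrt{\kappa/(mPR)}\big)$ for large $R$.

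## 5 Counterexamples

The two examples below explain the form of Theorem 1. The proofs do not depend on them.

**Example 1: the bound (6) fails for $P\ge32(d+4)$.** Take $K=1$, $x_0=0$ and any $\eta>0$ satisfying (4). Let

$$
f_i(x;\xi)=\tfrac L2\|x\|^2+\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(0,\sigma^2I/d),\quad\sigma>0.
$$

Assumptions 1–3 hold, with $D=\sigma_G=0$. Given $x_r$ and the mean $\bar\xi$ of the $m$ samples, $x_{r+1}$ has mean $(1-L\eta)x_r-\eta\bar\xi$. Jensen's inequality gives

$$
\mathbb E\|x_{r+1}\|^2\ge(1-L\eta)^2\,\mathbb E\|x_r\|^2+\eta^2\sigma^2/m.
$$

Hence, for every $\mu$,

$$
\liminf_{r\to\infty}\mathbb E\|\nabla f(x_r)\|^2\ge\frac{L\eta\sigma^2}{(2-L\eta)m}>\frac{L\eta\sigma^2}{2m}.
$$

However, (6) is at most $L\eta\sigma^2/(2m)+2\mu^2L^2(d+3)^3$. It therefore fails for small $\mu$ and large $R$. Additional directions cannot average out the noise of a sample that they all share.

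**Example 2: smoothness of $f$ alone is insufficient.** Take $d=L=1$, $M=m=K=2$, $\sigma=0$, $\eta=10^{-3}$, $R=10^4$ and $x_0=1$. Let $f(x)=x^2/2$, $f_1'(x)=x+q(x)$ and $f_2'(x)=x-q(x)$. Here $q$ is smooth and compactly supported, with $|q|\le3=\sigma_G$, $q(1)=1$ and $q(1-2\eta)=-3+2\eta$.

With exact gradients, client 2 stays at $1$, while client 1 moves to $1-2\eta$ and back. As $P\to\infty$ and $\mu\to0$, the estimator (2) converges to the exact gradient, so each $x_r\to1$ in probability. By Fatou's lemma, the left-hand side of (5) has limit inferior at least $1$. Meanwhile (4) holds for large $P$, and (6) tends to $1/(R\eta)+648\eta=0.748$.

## Appendix A: Conclusion and Future Work

Once local gradients are frozen at the server model, one displacement bound yields the main convergence theorem of DeComFL. Theorem 2, like the original, covers only $K=1$. Our drift estimate uses the Euclidean norm and depends on $d$, so a dimension-free version for $K>1$ would need a finer measure of drift.

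## Appendix B: Theoretical Proof

### B.1 Main Recursion

Fix a round and condition on the past. Write $x=x_r$ and $g=\nabla f(x)$. For a random vector $Y$, let

$$
\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2},\qquad \operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2.
$$

The first quantity is a norm, so it obeys the triangle inequality.

Let all $M$ clients run the local steps in (1), whether sampled or not. Let $B$ be an independent uniform set of $n$ clients, and let the subscript $B$ denote an average over $B$. For $n=m$, the point $x_B^{K+1}$ has the law of $x_{r+1}$. By (3),

$$
x-x_B^{k+1}=\eta\sum_{j=1}^kS^jv_B^j+\eta\sum_{j=1}^kw_B^j.\tag{8}
$$

Given $B$, the vectors $v_B^j$ are i.i.d., with mean $g_B=\frac1n\sum_{i\in B}\nabla f_i(x)$ and variance at most $\sigma^2/n$. Moreover, $\mathbb Eg_B=g$ and $\operatorname{Var}g_B\le\sigma_G^2/n$, because draws without replacement have nonpositive covariance. Hence

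$$
\mathbb Ev_B^j=g,\qquad \mathbb E\Big\|\sum_{j=1}^kv_B^j\Big\|^2\le k^2\Big(\|g\|^2+\frac{\sigma_G^2}{n}\Big)+\frac{k\sigma^2}{n}.\tag{9}
$$

### B.2 Lemma for the Zeroth-Order Estimator

Put $\varepsilon=\frac{L\mu}{2}\sqrt{d(d+2)}$.

**Lemma 1 (Bounds on One Estimate).** *Let $F$ have an $L$-Lipschitz gradient, fix $y,v\in\mathbb R^d$, and let $z_1,\dots,z_P$ be independent standard Gaussians. Define*

$$
S=\frac1P\sum_pz_pz_p^\top,\qquad w=\frac1P\sum_p\frac{F(y+\mu z_p)-F(y)}{\mu}z_p-Sv,\qquad \beta=\|\nabla F(y)-v\|+\varepsilon.
$$

*Then $\mathbb ESv=v$, $\operatorname{Var}(Sv)\le\omega\|v\|^2$, $\|\mathbb Ew\|\le\beta$ and $\operatorname{Var}w\le\omega\beta^2$.*

*Proof.* For a standard Gaussian $z$ and a fixed vector $u$,

$$
\mathbb Ezz^\top=I,\quad \mathbb E\langle u,z\rangle^2\|z\|^2=(d+2)\|u\|^2,\quad \mathbb E\|z\|^4=d(d+2),\quad \mathbb E\|z\|^6=d(d+2)(d+4).
$$

The first two identities give the claims about $Sv$.

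Write $w=\frac1P\sum_p\phi(z_p)z_p$, where $\phi(z)=(F(y+\mu z)-F(y))/\mu-\langle v,z\rangle$. Taylor's inequality gives

$$
|\phi(z)|\le|\langle\nabla F(y)-v,z\rangle|+\tfrac{L\mu}{2}\|z\|^2.
$$

By the triangle inequality, $\|\phi(z)\|_{\rm rms}\le\beta$ and $\|\phi(z)z\|_{\rm rms}\le\sqrt{d+4}\,\beta$. The first bound and Cauchy–Schwarz give $\langle u,\mathbb Ew\rangle=\mathbb E[\phi(z)\langle u,z\rangle]\le\beta$ for every unit vector $u$. The second bound and independence over $p$ give $\operatorname{Var}w\le\omega\beta^2$. ∎

### B.3 Proof of Theorem 1

Let $i$ be an independent, uniformly random client, and define

$$
\theta=L\eta(K+\omega),\qquad V=\theta\sigma_G^2+L\eta(1+\omega)\sigma^2,\qquad b=\varepsilon+L\max_{1\le k\le K}\|x_i^k-x\|_{\rm rms}.
$$

The number $b$ is finite, by Lemma 1 and induction on $k$.

**Lemma 2 (Displacement of $n$ Clients).** *For $1\le n\le M$ and $0\le k\le K$,*

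$$
\big\|\mathbb E(x_B^{k+1}-x)+\eta kg\big\|\le\eta kb,\tag{10}
$$

$$
L\|x_B^{k+1}-x\|_{\rm rms}\le\sqrt{L\eta k}\,\Big(\sqrt{\theta\|g\|^2+V/n}+\sqrt{2\theta}\,b\Big).\tag{11}
$$

*Proof.* We bound the two sums in (8).

Given $B$ and the data, the vectors $S^jv_B^j$ are independent, with means $v_B^j$ and variances at most $\omega\|v_B^j\|^2$. By (9), the first sum therefore has mean $kg$, and

$$
\mathbb E\Big\|\sum_{j\le k}S^jv_B^j\Big\|^2\le\mathbb E\Big\|\sum_{j\le k}v_B^j\Big\|^2+k\omega\,\mathbb E\|v_B^1\|^2\le\frac{k}{L\eta}\Big(\theta\|g\|^2+\frac Vn\Big).
$$

For the second sum, first consider the random client $i$. Let $a^j$ be the conditional mean of $w_i^j$ given $i$, all the data, and the directions of the steps before $j$. Under this conditioning, Lemma 1 applies with $F=f_i(\cdot;\xi_i^j)$, $y=x_i^j$ and $v=\nabla F(x)$, and then $\beta\le L\|x_i^j-x\|+\varepsilon$. Thus

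$$
\|a^j\|_{\rm rms}\le b,\qquad \|w_i^j-a^j\|_{\rm rms}\le\sqrt\omega\,b.
$$

The vectors $w_i^j-a^j$ are martingale differences in $j$, hence orthogonal. Consequently,

$$
\Big\|\mathbb E\sum_{j\le k}w_i^j\Big\|\le kb,\qquad \Big\|\sum_{j\le k}w_i^j\Big\|_{\rm rms}\le(k+\sqrt{k\omega})\,b\le\sqrt{\frac{2k\theta}{L\eta}}\;b.
$$

Replacing the random client by the average over $B$ preserves the mean and, by convexity, does not increase the second moment. Adding the bounds for the two sums proves (10) and (11). ∎

*Proof of Theorem 1.* Put $\lambda=L\eta(K-1)$. As verified at the end, condition (4) implies

$$
\theta\le\tfrac38,\qquad \lambda\theta\le\tfrac1{32},\qquad \lambda\le\tfrac1{4m}.\tag{12}
$$

**One client.** Apply (11) with $n=1$ and $k\le K-1$ to obtain

$$
b\le\varepsilon+\sqrt{\|g\|^2/32+\lambda V}+b/4.
$$

Solving for $b$ and using $(s+t)^2\le9s^2+\frac98t^2$ gives

$$
b^2\le16\varepsilon^2+\|g\|^2/16+2\lambda V.\tag{13}
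$$

**The sampled cohort.** By smoothness, $f(x_{r+1})\le f(x)+\langle g,x_{r+1}-x\rangle+\frac L2\|x_{r+1}-x\|^2$. Apply (10) and (11) with $n=m$ and $k=K$:

$$
\begin{aligned}
\frac{\mathbb Ef(x_{r+1})-f(x)}{\eta K}
&\le-\|g\|^2+\|g\|b+\theta\|g\|^2+\frac Vm+2\theta b^2\\
&\le-\frac38\|g\|^2+\frac Vm+\frac74b^2\\
&\le-\frac14\|g\|^2+\frac{2V}m+28\varepsilon^2.
\end{aligned}
$$

The first line uses $\frac12(s+t)^2\le s^2+t^2$. The second uses $\|g\|b\le\frac14\|g\|^2+b^2$ and $\theta\le\frac38$. The third uses (13) and $\lambda\le\frac1{4m}$. Taking full expectations and summing over $r$ proves (5).

**The published constants.** The four entries of (4) imply, in order,

$$
L\eta\omega\le\frac m{24},\qquad L\eta K(1+\omega)\le\frac2m,\qquad L\eta K\le\frac1{mK},\qquad L\eta K\le\frac16.
$$

If $m\le5$, then $\theta\le\frac16+\frac5{24}=\frac38$. If $m\ge6$, then $\theta\le\frac2m\le\frac13$. Next, $m\lambda\le(K-1)/K^2\le\frac14$. Finally, since $K^2\ge12(K-3)$,

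$$
\lambda\theta=\Big(1-\frac1K\Big)\big[(L\eta K)^2+(L\eta K)(L\eta\omega)\big]\le\Big(1-\frac1K\Big)\Big(\frac1{36}+\frac1{24K}\Big)=\frac1{36}+\frac{K-3}{72K^2}<\frac1{32}.
$$

This proves (12).

If $P\le d+4$, then $8(1+\omega)\le16\omega$. Also, for integers $d\ge1$,

$$
(d+3)^3-14d(d+2)=(d-3)(d-4)(d+2)+d+3>0.
$$

So the right-hand side of (5) is at most (6), term by term. ∎

**Remark 3.** Suppose that each perturbation uses its own independent sample, and freeze each of the $P$ sample gradients at $x$. Given the data, apply Lemma 1 to each perturbation separately and average over $p$. The bounds on $w_i^j$ are unchanged. In the first display of the proof of Lemma 2, the leading term now contains $k\sigma^2/(nP)$ in place of $k\sigma^2/n$, and the other term is unchanged. Thus $1+\omega$ becomes $1/P+\omega\le2\omega$ in $V$, and (6) follows for every $P$.

### B.4 Proof of Theorem 2

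Let $F=\frac1m\sum_{i\in C_r}f_i(\cdot;\xi_i)$, $v=\nabla F(x)$, $H=H_r$ and $\delta=L\mu d/2$. Since the directions are shared, Taylor's inequality for $F$ gives

$$
x_{r+1}=x-\eta(u+e),\qquad u=\frac1P\sum_p\langle v,z_p\rangle z_p,\qquad e=\frac1P\sum_p\rho_pz_p,\qquad|\rho_p|\le\delta.
$$

Therefore $\|u\|\le d\,\Gamma_r$ and $\|e\|^2\le d\delta^2$. Because $\mathbb Ezz^\top=I$, we have $\mathbb Eu=g$, and Cauchy–Schwarz gives $\|\mathbb Ee\|\le\delta$ as in Lemma 1.

Let $T=f(x_{r+1})-f(x)+\eta\langle g,u+e\rangle$ be the Taylor remainder of the step. There are two cases.

- If $\|u+e\|\le2\|u\|$, the step stays in the ball of Assumption 4. Then $T\le\frac{\eta^2}2(u+e)^\top H(u+e)\le\eta^2(u^\top Hu+L\|e\|^2)$.
- Otherwise, the triangle inequality forces $\|u+e\|\le2\|e\|$. Smoothness then gives $T\le2L\eta^2\|e\|^2$.

In both cases, $T\le\eta^2(u^\top Hu+2Ld\delta^2)$.

The fourth moments on the sphere are $\mathbb Ez_a^4=\frac{3d}{d+2}$ and $\mathbb Ez_a^2z_c^2=\frac d{d+2}$ for distinct coordinates $a,c$, and all others vanish. Separating equal and unequal perturbation indices, and using $\operatorname{tr}H\le L\kappa$, we get

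$$
\mathbb E[u^\top Hu\mid v]=\Big(1-\frac1P\Big)v^\top Hv+\frac{d}{P(d+2)}\big(\|v\|^2\operatorname{tr}H+2v^\top Hv\big)\le L\gamma\|v\|^2.
$$

By (9), $\mathbb E\|v\|^2\le\|g\|^2+(\sigma_G^2+\sigma^2)/m$. Since $L\eta\le L\eta\gamma\le\frac14$ and $\|g\|\delta\le\frac14\|g\|^2+\delta^2$,

$$
\begin{aligned}
\frac{\mathbb Ef(x_{r+1})-f(x)}\eta
&\le-\|g\|^2+\|g\|\delta+L\eta\gamma\,\mathbb E\|v\|^2+2L\eta d\delta^2\\
&\le-\frac12\|g\|^2+\frac{L\eta\gamma}m(\sigma_G^2+\sigma^2)+\frac{d+2}2\,\delta^2.
\end{aligned}
$$

Taking full expectations and summing over $r$ proves (7). ∎
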